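# HOW MANY DISCRIMINANT DIRECTIONS DOES AN ALMOST UNIMODAL ORDINAL RESPONSE NEED?

Claude

*Autonomous unpublished manuscript*

*Abstract:* In linear discriminant analysis with $K$ ordered classes, a posterior that is unimodal at every predictor value forces the discriminant rank to be one. We determine what survives when the posterior is unimodal only with probability $1-\varepsilon$. The classes are equally likely, and adjacent Mahalanobis distances are of constant order. We show that the worst-case excess error of the best rank-$r$ classifier has exact order $\min[1,K^2/\{r^2\log(1/\varepsilon)\}]$ for $r<K/2$, and we find the limiting constant for $r=1$ and equally spaced classes. When the rank is too small, the guaranteed accuracy follows a square-root law in $r/K$. For sparse directions and an unknown covariance matrix, we obtain the minimax excess error up to a remainder polynomial in $\varepsilon$. It has a nonparametric $n^{-2/5}$ phase. These results arise because almost unimodality constrains the curvature of the path of class means rather than its dimension.

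*Key words and phrases:* Dimension reduction, linear discriminant analysis, minimax rate, ordinal classification, unimodality.

## 1. Introduction

Ordinal classifiers often separate consecutive classes by parallel hyperplanes (e.g., McCullagh (1980); Anderson (1984); Shashua and Levin (2002)). Another common assumption is that the posterior $k\mapsto\Pr(Y=k\mid X=x)$ is unimodal (da Costa, Alonso and Cardoso (2008)). Zeng, Zhang and Mai (2023, Lemma 5) connect the two under the linear discriminant analysis (LDA) model. Provided the priors do not dominate, unimodality at every $x$ implies that the discriminant rank is one.

This hypothesis excludes two nonparallel hyperplanes because they cross somewhere, however far from the data. Empirical evidence concerns only typical values of $x$. Yamasaki (2022, 2025) estimates the probability that the posterior at a random $X$ is unimodal. The estimates in Yamasaki (2025) range from 0.32 to 0.9999 on 21 tabular benchmarks, and exceed one half on 19 of them, although they are near zero on three image data sets.

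In this paper, we ask how many discriminant directions are needed if this probability is at least $1-\varepsilon$. We give three answers.

1. To guarantee a small fixed excess error, a rank of order $1+K/\{\log(1/\varepsilon)\}^{1/2}$ is necessary and sufficient. Rank one therefore requires $\varepsilon$ to be exponentially small in $K^2$.
2. Even for $\varepsilon=1/2$, some $r$ directions achieve accuracy of order $(r/K)^{1/2}$. This guarantee is sharp up to the fourth root of a logarithm.
3. With $s$ active variables out of $p$ and $\varepsilon\to0$, the Bayes error can be approached uniformly if and only if $n\gg K+s\log(ep/s)+sK/\{\log(1/\varepsilon)\}^{3/2}$.

To our knowledge, only the case $\varepsilon=0$ of the rank question has been treated before. Yamasaki (2025, 2026) develops likelihood models and penalties for approximately unimodal data, and demonstrates their benefit experimentally. For unordered classes, Cai and Zhang (2019) obtain the excess error $s\log p/n$ with $K$ fixed, while Luo and Qi (2017) and Bing and Wegkamp (2023) allow $K$ to grow. These rates do not involve unimodality.

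Our estimator uses the quadratic objective of Mai, Yang and Zou (2019) and Zeng, Zhang and Mai (2023), applied to smoothed differences of adjacent means. Regularizing category-specific coefficients toward a parallel model is established practice (Tutz and Gertheiss (2016); Lu, Ferraro and Raff (2022)). So is reducing an ordinal problem to $K-1$ binary problems (Frank and Hall (2001)). Our contribution is to derive the amount of smoothness from unimodality, and to prove matching bounds.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ are coordinate vectors. The standard normal distribution function is $\Phi$. Positive constants $c$ and $C$ depend only on the constant $Q$ introduced below, and may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$. We always take $0<\varepsilon\le1/2$, and set
$$L=\{\log(1/\varepsilon)\}^{1/2}.$$

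## 2. Almost Unimodal LDA

### 2.1. The model

Let $K\ge3$, let $\Sigma$ be positive definite, and suppose that
$$\Pr(Y=k)=1/K,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad k=1,\ldots,K.\tag{2.1}$$
Write $\Pr_k$ for probability given $Y=k$. For $k<K$, define
$$v_k=\Sigma^{-1/2}(\mu_{k+1}-\mu_k),\quad \Delta_k=\|v_k\|,\quad u_k=v_k/\Delta_k,\quad z_k(x)=u_k^\top\Sigma^{-1/2}(x-\bar\mu_k),$$
where $\bar\mu_k=(\mu_k+\mu_{k+1})/2$. We constrain the separation of adjacent classes only.

**(A1)** For a constant $Q\ge2$, we have $1/Q\le\Delta_k\le Q$ for all $k<K$.

The log posterior odds of class $k+1$ against class $k$ is $\Delta_kz_k(x)$. Outside a null set, the posterior fails to be unimodal exactly when $z_i(x)<0<z_k(x)$ for some $i<k$. One can then take $i=k-1$. Let $\varepsilon_j$ be the $\Pr_j$-probability of this failure, and let $\bar\varepsilon=K^{-1}\sum_j\varepsilon_j$.

**Almost-unimodality condition.** The posterior at $X$ is unimodal with probability at least $1-\varepsilon$; that is, $\bar\varepsilon\le\varepsilon$.

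Let $\mathcal M(K,\varepsilon)$ contain all models (2.1), in any dimension, that satisfy this condition and (A1). A classifier $\phi$ has error $R(\phi)=\Pr\{\phi(X)\ne Y\}$, and $R$ is the Bayes error. We say that $\phi$ has rank at most $r$ if it is a function, possibly nonlinear, of $\beta^\top x$ for some $\beta\in\mathbb R^{p\times r}$. Let $R_r$ be the infimum of the errors of such classifiers.

**Lemma 1.** *Let $\bar R=(2/K)\sum_{k<K}\Phi(-\Delta_k/2)$. Then $\bar R\le R\le\bar R+\bar\varepsilon$. If $P$ is an orthogonal projection and $\phi$ is a function of $P\Sigma^{-1/2}x$, then*
$$R(\phi)\ge\frac2K\sum_{k<K}\Phi(-\|Pv_k\|/2).\tag{2.2}$$

**Remark 1.** The upper bound in (A1) cannot be dropped. Take $K=4$, $\Sigma=I$, $v_1=e_1$, $v_2=h(e_1+e_2)$, and $v_3=e_2$. As $h\to\infty$, we have $\bar\varepsilon\to0$. However, every rank-one projection shrinks $v_1$ or $v_3$ to length at most $2^{-1/2}$. By Lemma 1, $R_1-R$ stays bounded away from zero.

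### 2.2. Unimodality as a curvature bound

Call class $j$ *good* if $\varepsilon_j\le\varepsilon^{1/2}$. By Markov's inequality, at most $K\varepsilon^{1/2}$ classes are not good.

**Lemma 2.** *There are constants $c_0\in(0,1]$ and $m_0$ such that, for every model in $\mathcal M(K,\varepsilon)$ and every good class $j$:*

*(i) $\|u_i-u_k\|\le10Qm/L$ whenever $m\ge1$ and $|i-j|,|k-j|\le m$;*

*(ii) $\|\Sigma^{-1/2}(\mu_k-\mu_j)\|^2\ge c_0\,m\min(m,L)$ whenever $m=|k-j|\ge m_0$.*

Thus, the path of means is nearly straight over a small multiple of $L$ steps, and then moves away at least as fast as a random walk. The curvature bound has the following partial converse.

**Lemma 3.** *Assume (A1), and suppose that $\|u_{k+1}-u_k\|\le\kappa$ for all $k$, where $\kappa$ is below a sufficiently small constant. If $u_i^\top u_k\ge0$ for all $i,k$, then $\max_j\varepsilon_j\le Ke^{-c/\kappa^2}$. If $u_i^\top u_k\ge1/2$ for all $i,k$, then $\max_j\varepsilon_j\le e^{-c/\kappa^2}$.*

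### 2.3. The algorithm

Suppose that we observe $n/K$ independent training points from each class, and that the directions are sparse.

**(A2)** The vectors $\Sigma^{-1}(\mu_{k+1}-\mu_k)\in\mathbb R^p$ are supported on a common set $\mathcal A$ of size at most $s$, where $2\le s\le p$.

Lemma 2 suggests sharing one direction among $b$ consecutive boundaries. A slightly tilted boundary may cut through distant classes, so we first locate the class roughly, and then let only nearby boundaries vote. Set
$$b_*=(sKL^2/n)^{1/5},\quad b=\min(K-1,\lceil b_*\rceil),\quad W=\frac{L}{200Q^3},\quad a=\frac{c_0^{1/2}W}{16Q}.$$
An *$l$-partition* divides an interval of integers into consecutive blocks with lengths between $l$ and $2l-1$.

**Algorithm 1.** Smoothed ordinal LDA

- **Step 1 (moments).** Take five disjoint folds, each with $n_0=\lfloor n/(5K)\rfloor$ points per class, and put $N=Kn_0$. Pair folds 1 and 2 within classes, and let $\widehat\Sigma=(2N)^{-1}\sum(X-X')(X-X')^\top$. Let $\bar X_k$ and $\bar X'_k$ be the class means in folds 3 and 4.

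- **Step 2 (directions).** Take a $b$-partition of $\{1,\ldots,K-1\}$. In a block $I$ of length $l$, give the $i$th element a weight proportional to $\min(i,l+1-i)$, with the weights $w_k$ summing to one. Let $\widehat V$ have columns $\widehat V_I=\sum_{k\in I}w_k(\bar X_{k+1}-\bar X_k)$. Let $\widehat B$ minimize
$$\tfrac12\operatorname{tr}(B^\top\widehat\Sigma B)-\operatorname{tr}(B^\top\widehat V)$$
over matrices with at most $s$ nonzero rows. For $k\in I$, put $\widehat z_k(x)=\widehat B_I^\top\{x-(\bar X'_k+\bar X'_{k+1})/2\}$.

- **Step 3 (location).** If $K\le W$, put $\lambda\equiv1$. Otherwise, take an $\lceil a/4\rceil$-partition of the classes, and let $y_J$ be the average of the $\bar X_k$ in block $J$. For each set $S$ of $s$ variables, let $\lambda_S(x)$ be the first class of the block that minimizes $(x-y_J)_S^\top\widehat\Sigma_{SS}^{-1}(x-y_J)_S$. Let $\lambda$ be the $\lambda_S$ with the fewest occurrences of $|\lambda_S(X)-Y|>W$ in fold 5.

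- **Output.** Breaking ties by the smallest index, return
$$\widehat\phi(x)=\operatorname*{argmax}_{k:\,|k-\lambda(x)|\le W}\ \sum_{i<k}\operatorname{sign}\widehat z_i(x).\tag{2.3}$$

If $N<s$, we return an arbitrary classifier.

## 3. Theoretical Properties

### 3.1. The price of a reduced rank

**Theorem 1.** *For $1\le r\le(K-1)/2$,*
$$\sup_{\mathcal M(K,\varepsilon)}(R_r-R)\asymp\min\left\{1,\frac{K^2}{r^2\log(1/\varepsilon)}\right\}.$$
*The upper bound holds for every $r\ge1$.*

Because $R_{K-1}=R$, we obtain the following consequence.

**Corollary 1.** *For $0<\delta\le c$, the smallest rank that guarantees $R_r-R\le\delta$ throughout $\mathcal M(K,\varepsilon)$ has order $\min[K,\,1+K/\{\delta\log(1/\varepsilon)\}^{1/2}]$.*

For one direction and equal spacing, the constant can be found exactly. Means on a circular arc are asymptotically least favorable.

**Proposition 1.** *Fix $K\ge3$ and $\Delta>0$. Over all models (2.1) with $\Delta_k\equiv\Delta$ and $\bar\varepsilon\le\varepsilon$, as $\varepsilon\to0$,*
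$$\sup(R_1-R)=\{1+o(1)\}\,\frac{(K-1)(K-2)\,\Delta^3\,\Phi'(\Delta/2)}{48\log(1/\varepsilon)}.$$

When $r\ll K/L$, the bound in Theorem 1 saturates, and the informative quantity is the accuracy $1-R_r$.

**Theorem 2.** *For $1\le r\le K-1$,*
$$c\min\left\{1,\Big(\frac rK\Big)^{1/2}\log^{1/4}\frac1\varepsilon\right\}\le\inf_{\mathcal M(K,\varepsilon)}(1-R_r)\le\min\left\{1,\,C\Big(\frac rK\Big)^{1/2}\log^{1/4}\frac K\varepsilon\right\}.$$
*A single model, with $R\le2\Phi(-Q/2)+\varepsilon$, satisfies the upper bound for all $r$.*

The two sides have the same order when $\varepsilon$ is at most a fixed negative power of $K$. For example, take $Q=6$ and $\varepsilon=K^{-10}$. There are models with Bayes error below $0.3\%$, and with a unimodal posterior with probability at least $1-K^{-10}$, in which every classifier of rank $o(K/\sqrt{\log K})$ has accuracy tending to zero. At $\varepsilon=0$, one direction would attain the Bayes error.

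### 3.2. The minimax excess error

Let $\mathcal M_{s,p}(K,\varepsilon)$ consist of the $p$-dimensional models in $\mathcal M(K,\varepsilon)$ that satisfy (A2). We place no bounds on the eigenvalues of $\Sigma$. Define
$$\psi=\frac{K+s\log(ep/s)}n+\min\left\{\frac{sK}n,\ \Big(\frac{sK}{nL^3}\Big)^{2/5}\right\}.$$

**Theorem 3.** *With the infimum taken over all classifiers built from the training sample,*
$$c\min(1,\psi)\le\inf_{\widehat\phi}\sup_{\mathcal M_{s,p}(K,\varepsilon)}\{E\,R(\widehat\phi)-R\}\le C(\psi+\varepsilon^{c}).$$
*Algorithm 1 attains the upper bound. In particular, the minimax excess error has exact order $\min(1,\psi)$ whenever $n\le sK\max(L^2,\varepsilon^{-c})$.*

Letting $\varepsilon\to0$ leaves only the first term of $\psi$, which is the cost of one sparse direction and $K-1$ thresholds. For $n<sKL^2$, the second term is the rate for estimating the derivative of a curve with a bounded second derivative. For $n\ge sKL^2$, it equals $sK/n$, the parameter count of a full-rank sparse rule divided by $n$.

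**Corollary 2.** *Along any sequence with $\varepsilon\to0$, the minimax excess error tends to zero if and only if*
$$n\Big/\left\{K+s\log(ep/s)+\frac{sK}{\log^{3/2}(1/\varepsilon)}\right\}\to\infty.$$

## 4. Conclusion

The implication from unimodality to rank one is only logarithmically stable. A posterior that is usually unimodal justifies sharing a direction among about $\{\log(1/\varepsilon)\}^{1/2}$ consecutive boundaries, and in the worst case no more.

Our results have several limits. They assume equal priors. For fixed $\varepsilon$, the bounds in Theorem 2 differ by a factor of order $\log^{1/4}K$. Beyond the stated range of $n$, we do not claim that the upper bound in Theorem 3 is sharp. Finally, Algorithm 1 uses $Q$, $s$, and $\varepsilon$, and searches over supports when $s<p$. An adaptive convex version would be of interest.

## Supplementary Material

This section contains all proofs. In S1–S4, we replace $X$ by $\Sigma^{-1/2}X$, so that $X=\mu_j+Z$ under $\Pr_j$, with $Z$ standard normal. We use the fact that $\|y/\|y\|-u\|\le2\|y-u\|$ for a unit vector $u$. We also use that $y\mapsto y/\|y\|$ is 1-Lipschitz on $\{\|y\|\ge1\}$. When a bound contains $C\varepsilon^c$, we may assume that $L$ exceeds any given constant.

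### S1. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Splitting the error in each class into its upward and downward parts gives
$$R(\phi)=\frac1K\sum_{k<K}\mathcal E_k(\phi),\qquad\mathcal E_k(\phi)=\Pr\nolimits_k(\phi>k)+\Pr\nolimits_{k+1}(\phi\le k).\tag{S.1}$$
If $\phi$ depends only on $PX$, the Neyman–Pearson lemma gives $\mathcal E_k(\phi)\ge2\Phi(-\|Pv_k\|/2)$. This proves (2.2) and $R\ge\bar R$.

If the posterior is unimodal and $z_{j-1}>0>z_j$, the Bayes rule returns $j$. (Conditions involving $z_0$ or $z_K$ are omitted.) Because $\Pr_k(z_k>0)=\Pr_{k+1}(z_k<0)=\Phi(-\Delta_k/2)$, a union bound gives $R\le\bar R+\bar\varepsilon$. ∎

**Proof of Lemma 2.** Let $i<k$ and $\theta=\|u_i-u_k\|>0$, and suppose that $|z_i(\mu_j)|,|z_k(\mu_j)|\le h$. The variables $A=(u_i+u_k)^\top Z/2$ and $A'=(u_k-u_i)^\top Z/2$ are independent. The first has variance at most one, and the second has standard deviation $\theta/2$. If $|A|\le\eta$ and $A'>h+\eta$, then $z_i<0<z_k$. Hence, for every $\eta>0$,
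$$\varepsilon_j\ge\{2\Phi(\eta)-1\}\,\Phi\{-2(h+\eta)/\theta\}.\tag{S.2}$$

(i) The claim is trivial for $L<3$. For $L\ge3$, we have $\varepsilon_j\le e^{-L^2/2}<(2/3)\Phi(-L/2)$. Taking $\eta=1$ and $h=2Qm$ in (S.2) gives $\theta\le4(2Qm+1)/L\le10Qm/L$.

(ii) By reversing the order of the classes, we may assume that $k>j$. First, let $L\ge L_0$, a large constant. Put
$$h_i=-z_i(\mu_j)=\sum_{l=j}^{i-1}\Delta_lu_i^\top u_l+\Delta_i/2,\qquad w=\lfloor L/(10Q)\rfloor.$$
For $j\le i\le j+w$, part (i) shows that the inner products in this sum are at least $1/2$. Thus, $h_i\ge(i-j+1)/(2Q)$. For $i>j+w$,
$$\Phi(-h_i)=\Pr\nolimits_j(z_i>0)\le\Pr\nolimits_j(z_{j+w}>0)+\varepsilon_j\le\Phi\{-L/(20Q^2)\}+e^{-L^2/2},$$
so $h_i\ge cL$. The claim follows by summing the identity
$$\|\mu_{i+1}-\mu_j\|^2-\|\mu_i-\mu_j\|^2=2\Delta_ih_i.$$

Now, let $L<L_0$. It suffices to show that $D=\|\mu_k-\mu_j\|$ satisfies $D^2\ge cm$. Let $F_i$ be the log likelihood ratio of class $i$ against class $j$. With $\Pr_j$-probability at least $1-2^{-1/2}>0.29$, the posterior is unimodal, and then
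$$\sum_{i=j}^{k-1}|F_{i+1}-F_i|=2\max_{j\le i\le k}F_i-F_k.$$
Each of the following events has probability at least $0.95$.

- The left side is at least $m/(80Q)$. Indeed, each summand is below $1/(40Q)$ with probability at most $1/40$, and we apply Markov's inequality to the number of such summands.
- $\max_iF_i\le\log\{20(m+1)\}$, because each $e^{F_i}$ has mean one.
- $-F_k\le D^2/2+2D$, because $-F_k\sim N(D^2/2,D^2)$.

All four events therefore occur together with positive probability. Hence,
$$D^2/2+2D\ge m/(80Q)-2\log\{20(m+1)\},$$
which proves the claim for $m\ge m_0$. ∎

**Proof of Lemma 3.** Let $A_k=\{z_{k-1}<0<z_k\}$, so that $\varepsilon_j\le\sum_k\Pr_j(A_k)$. We have
$$z_k(x)-z_{k-1}(x)=(u_k-u_{k-1})^\top(x-\mu_k)-(\Delta_{k-1}+\Delta_k)/2,$$
and therefore
$$\Pr\nolimits_j(A_k)\le\Phi\{\|\mu_k-\mu_j\|-(\Delta_{k-1}+\Delta_k)/(2\kappa)\}.\tag{S.3}$$
Let $w=1/(2Q^2\kappa)$. For $|k-j|\le w$, this is at most $\Phi\{-1/(2Q\kappa)\}$.

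For $k>j+w$, we instead use
$$\Pr\nolimits_j(A_k)\le\Pr\nolimits_j(z_k>0)\le\Phi\Big(-\sum_{i=j}^{k-1}\Delta_iu_k^\top u_i\Big).$$
All terms are nonnegative, and the last $\lfloor w\rfloor$ of them are at least $1/(2Q)$, because $\kappa w\le1$. The case $k<j-w$ is symmetric, and the first claim follows.

Under the stronger hypothesis, every term is at least $1/(2Q)$. Then,
$$\varepsilon_j\le(2w+1)e^{-c/\kappa^2}+2\sum_{m>w}e^{-m^2/(8Q^2)},$$
which gives the second claim. ∎

### S2. Two auxiliary lemmas

**Lemma 4.** *Consider a model in $\mathcal M(K,\varepsilon)$ and any map $\lambda$ into $\{1,\ldots,K\}$. Let $\widehat z_k(x)=\widehat u_k^\top(x-\bar\mu_k)-\zeta_k$, with $\|\widehat u_k\|=1$, and put $\delta_k=\|\widehat u_k-u_k\|+|\zeta_k|$. Then rule (2.3) satisfies*
$$R(\widehat\phi)-R\le\Pr\{|\lambda(X)-Y|>W\}+\frac CK\sum_{k<K}\delta_k^2+C\varepsilon^c.$$

**Proof.** Let $\gamma=1/(10Q^2)$, so that $20QW/L=\gamma$. Call an index $k$ *faulty* if $\delta_k>\gamma$. Call a class $j$ *exposed* if at least half of some nonempty interval $\{j,\ldots,k\}$ or $\{k,\ldots,j-1\}$ is faulty.

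A greedy selection from the left covers the exposed classes of the first kind by disjoint intervals, each at least half faulty. The second kind is symmetric. (This is the covering argument of the one-sided Hardy–Littlewood maximal inequality.) Hence, at most $4\gamma^{-2}\sum_k\delta_k^2$ classes are exposed. These classes, and those that are not good, contribute within the claimed bound.

Let $j$ be good and unexposed, so that the indices $j-1$ and $j$ are not faulty. Suppose that $|\lambda(x)-j|\le W$. Suppose also that each nonfaulty $k$ within $2W$ of $j$ has the correct sign, that is, $\widehat z_k(x)>0$ for $k<j$ and $\widehat z_k(x)<0$ for $k\ge j$. Then $j$ is the unique maximizer in (2.3). Thus, apart from a location failure, an error requires one of the following:

- $\widehat z_j\ge0$ or $\widehat z_{j-1}\le0$;
- $\widehat z_j<0\le\widehat z_k$ for a nonfaulty $k\in(j,j+2W]$, or the mirror image of this event.

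Put $d_k=\widehat u_k^\top v_k/2=\Delta_k(1-\|\widehat u_k-u_k\|^2/2)/2$. Because $\Phi'$ and $\Phi''$ are bounded, events of the first kind contribute at most
$$\frac1K\sum_{k<K}\{\Phi(-d_k-\zeta_k)+\Phi(-d_k+\zeta_k)\}\le\bar R+\frac CK\sum_k\delta_k^2.$$

For the second kind, let $m=k-j$. Lemma 2(i) gives $\|\widehat u_k-u_i\|\le2\gamma$ for $j\le i\le k$, and $\|\widehat u_k-\widehat u_j\|\le3\gamma$. Therefore,
$$\begin{aligned}\widehat z_j(\mu_j)-\widehat z_k(\mu_j)&=\widehat u_k^\top(\bar\mu_k-\bar\mu_j)+(\widehat u_k-\widehat u_j)^\top v_j/2+\zeta_k-\zeta_j\\&\ge\frac m{2Q}-\frac{3\gamma Q}2-2\gamma\ge\frac m{4Q}.\end{aligned}$$
The standard deviation of $\widehat z_j(X)-\widehat z_k(X)$ is at most $\delta_j+\delta_k+10Qm/L$. According to whether or not $\delta_j+\delta_k\le10Qm/L$, the Gaussian tail bound gives
$$\Pr\nolimits_j(\widehat z_j<0\le\widehat z_k)\le e^{-cL^2}+C(\delta_j^2+\delta_k^2)/m^2.$$
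Summing over $k$ and averaging over $j$ gives at most $2We^{-cL^2}+CK^{-1}\sum_k\delta_k^2$. The mirror events are handled by reversing the order. Finally, $\bar R\le R$. ∎

**Lemma 5.** *Consider a model in $\mathcal M(K,\varepsilon)$, and a set $\mathcal K$ of classes such that every class is within $a$ of a member. For $k\in\mathcal K$, let $y_k$ be Gaussian with covariance $\sigma_k^2I$, where $0\le\sigma_k\le1$. Assume that these vectors are independent of $(X,Y)$, and that*
$$\|Ey_k-\mu_k\|\le Qa,\qquad E\|y_k-Ey_k\|^2\le a^2.$$
*Let $H$ be a fixed symmetric matrix with eigenvalues in $[2/3,2]$, and let $\lambda(x)$ minimize $(x-y_k)^\top H(x-y_k)$ over $\mathcal K$. Then $\Pr\{|\lambda(X)-Y|>W\}\le C\varepsilon^c$.*

**Proof.** Fix a good $j$, and take $k_0,k\in\mathcal K$ with $|k_0-j|\le a$ and $m=|k-j|>W$. By Lemma 2(ii), $D=\|\mu_k-\mu_j\|$ satisfies $D^2\ge c_0mW$, so $D\ge16Qa$.

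By Gaussian concentration, $y_k$ and $y_{k_0}$ are both within $D/8$ of their means, except with probability at most $2e^{-D^2/512}$. On that event, $y=y_k-\mu_j$ and $y'=y_{k_0}-\mu_j$ satisfy $\|y\|\ge3D/4$ and $\|y'\|\le D/4$. The event $\lambda(X)=k$ then requires
$$2Z^\top H(y-y')\ge y^\top Hy-y'^\top Hy'\ge4\|y\|^2/9.$$
The left side has standard deviation at most $16\|y\|/3$, so this has probability at most $\Phi(-D/16)$. Summing over $k$ gives at most $6\sum_{m>W}e^{-c_0mW/512}\le C\varepsilon^c$. Classes that are not good add at most $\varepsilon^{1/2}$. ∎

### S3. Proofs of Theorem 1 and Proposition 1

**Upper bound in Theorem 1.** Let $b=\lceil(K-1)/r\rceil$. We may assume that $r<K$, so that $b\le2K/r$. We may also assume that $b\le a$, because otherwise the bound is trivial.

Let $\mathcal K$ consist of $1,1+b,1+2b,\ldots$, together with $K$. It has at most $r+1$ members, so the differences of their means lie in a nonzero subspace $\mathcal S$ of dimension at most $r$. Let $\lambda$ select the nearest of these means. Lemma 5 applies with $H=I$ and $y_k=\mu_k$.

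For a good $k<K$, take consecutive members $k'\le k<k''$ of $\mathcal K$, and let $\widehat u_k$ be the direction of $\mu_{k''}-\mu_{k'}$. This chord is a positive multiple of a convex combination of vectors $u_i$ with $|i-k|\le b$. By Lemma 2(i), it is nonzero and $\|\widehat u_k-u_k\|\le20Qb/L$. For the other $k$, take any unit vector in $\mathcal S$. Put $\zeta_k=0$.

Rule (2.3) now depends only on the projection of $x$ onto $\mathcal S$. Lemma 4 gives $R_r-R\le Cb^2/L^2+C\varepsilon^c$, and $\varepsilon^c\le C/L^2$.

**Lower bound in Theorem 1.** Let $b=\lfloor(K-1)/(2r)\rfloor$ and $\alpha=c_*\min(1/L,1/b)$, with $c_*$ a small constant. In $\mathbb R^{2r+1}$, put
$$v_{(J-1)b+i}=e_0+\alpha\min(i,b+1-i)\,e_J,\qquad1\le i\le b,\quad1\le J\le2r,$$
and let the remaining steps equal $e_0$. Then $1\le\Delta_k\le2$, $u_i^\top u_k\ge1/2$, and $\|u_{k+1}-u_k\|\le2\alpha$. Lemma 3 gives $\bar\varepsilon\le e^{-c/\alpha^2}\le\varepsilon$.

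The Gram matrix of the $v_k$ dominates that of the $v_k-e_0$, which has $2r$ eigenvalues of size at least $\alpha^2b^3/12$. Thus, every projection $P$ of rank at most $r$ satisfies
$$\sum_k\|(I-P)v_k\|^2\ge r\alpha^2b^3/12.$$
Moreover, $\Delta_k-\|Pv_k\|\ge\|(I-P)v_k\|^2/4$ and $rb\ge(K-1)/4$. Lemma 1 yields $R_r-R\ge c\alpha^2b^2-e^{-c/\alpha^2}$, with $c$ independent of $c_*$. For small $c_*$, the last term is at most half of the first, which has the required order. ∎

**Proof of Proposition 1.** Let $\theta=\max_k\|u_k-u_{k-1}\|$, and let $\bar u$ be the average of the $u_k$. Then
$$\Gamma:=(K-1)(1-\|\bar u\|^2)=\frac1{K-1}\sum_{i<k}\|u_i-u_k\|^2\le\frac{K(K-1)(K-2)}{12}\,\theta^2.\tag{S.4}$$
Apply (S.2) to class $k$ and indices $k-1,k$, with $h=\Delta/2$ and $\varepsilon_k\le K\varepsilon$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives, uniformly over the models,
$$\theta^2\le\{1+o(1)\}\Delta^2/(2L^2).$$

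Put $w=\bar u/\|\bar u\|$. For small $\varepsilon$, the projected means $w^\top\mu_k$ are increasing. The nearest projected mean rule therefore has error
$$\frac2K\sum_k\Phi(-\Delta w^\top u_k/2)=\bar R+\{1+o(1)\}\frac{\Delta\Phi'(\Delta/2)}{2K}\,\Gamma.$$
Together with (S.4) and $R\ge\bar R$, this proves the upper bound.

Conversely, take $u_k=(\cos k\vartheta,\sin k\vartheta)$, where $\Delta/\vartheta=K\Delta+\{2\log(K/\varepsilon)\}^{1/2}$. By (S.3), $\bar\varepsilon\le\varepsilon$. In addition, (S.4) is asymptotically an equality, with $\theta^2\sim\Delta^2/(2L^2)$.

For small $\varepsilon$, all $u_i^\top u_k$ are nonnegative, so $\sum_k|w^\top u_k|\le(K-1)\|\bar u\|$ for every unit $w$. By (2.2) and the convexity of $\Phi(-x)$ on $x\ge0$,
$$R_1-\bar R\ge\frac{\Delta\Phi'(\Delta/2)}K(K-1)(1-\|\bar u\|)\ge\frac{\Delta\Phi'(\Delta/2)}{2K}\,\Gamma.$$
Because $R\le\bar R+\varepsilon$, the lower bound follows. ∎

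### S4. Proof of Theorem 2

**Lower bound.** Let $b_0\ge m_0$ be a large integer constant. We may assume that $K\ge8b_0$, because a constant rule has accuracy $1/K$. Put
$$b=\max\{b_0,\lfloor K/(8r)\rfloor\},\qquad M=\min\{r+1,\lfloor K/(4b)\rfloor\},\qquad\rho^2=c_0b\min(b,L)/9.$$
Then $M\ge2$ and $M\ge K/(16b)$. At least $K/4$ classes are good, so there are good classes $k_1<\cdots<k_M$ with gaps of at least $b$. By Lemma 2(ii),
$$\|\mu_{k_q}-\mu_{k_{q'}}\|\ge3\rho|q-q'|^{1/2}.$$
Let $P$ project onto the span of these differences. Its rank is at most $r$.

For each $q$, the function $k\mapsto\|P(\mu_k-\mu_{k_q})\|$ vanishes at $k_q$, reaches $3\rho$, and changes by at most $Q$ per step. Hence, for each integer $0\le i<\lfloor\rho/(6Q)\rfloor$, we can select a class at which it lies in $[6Qi,6Qi+Q]$.

The projected means selected for $(q,i)$ and $(q',i')$ are at least $10|i-i'|$ apart if $q=q'$. Otherwise, they are at least $\rho|q-q'|^{1/2}$ apart. Classify $x$ by the selected projected mean nearest to $Px$. On each selected class, the error is at most
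$$2\sum_{i\ge1}e^{-100i^2/8}+2\rho\sum_{i\ge1}e^{-\rho^2i/8}\le\frac12,$$
provided that $b_0$, and hence $\rho$, is large. Thus,
$$1-R_r\ge cM\rho/K\ge c\min\{1,(L/b)^{1/2}\}.$$
It remains to note that $b\le b_0K/r$.

**Upper bound.** Let $l=\lceil C\log^{1/2}(K/\varepsilon)\rceil$ and $\tau(i)=\max(l-|i|,0)$ for $i\in\mathbb Z$. Then $\sum_i\tau(i)=l^2$ and $\|\tau\|^2\ge2l^3/3$. Using finitely many coordinates, set
$$u_k=\sum_i\tau(i-k)e_i/\|\tau\|,\qquad v_k=Qu_k.$$
These vectors have nonnegative inner products, and $\|u_{k+1}-u_k\|^2\le3/l^2$. Lemma 3 gives $\bar\varepsilon\le\varepsilon$, and Lemma 1 gives the stated bound on $R$.

The Gram matrix of the $u_k$ has row sums, and hence operator norm, at most $3l/2$. Thus, $\sum_k\|Pu_k\|^2\le3rl/2$ for every projection of rank at most $r$. By (2.2) and the Cauchy–Schwarz inequality,
$$1-R_r\le\frac1K\Big(1+\sup_P\sum_k\|Pv_k\|\Big)\le C(rl/K)^{1/2}.\qquad∎$$

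### S5. Upper bound in Theorem 3

Write $t=s\log(ep/s)$, so that $\binom ps\le e^t$. We may assume that $\psi$ is below a small constant and that $L$ is large. Then $N\ge n/10\ge t$ and $sK/(nL^3)\le\psi$.

**Directions.** Let $M\le K/b$ be the number of blocks in Step 2, and put $V=E\widehat V$ and $B^*=\Sigma^{-1}V$. Taking maxima over the sets $S=\mathcal A\cup S'$ with $|S'|=s$, define
$$\eta_1=\max_S\|\Sigma_{SS}^{-1/2}\widehat\Sigma_{SS}\Sigma_{SS}^{-1/2}-I\|,\qquad\eta_2=\max_S\|\Sigma_{SS}^{-1/2}(\widehat V-V)_S\|_F.$$
For $q\le N$, the singular values of an $N\times q$ standard Gaussian matrix are within $\sqrt q+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001, Theorem II.13)). A union bound gives $E\eta_1^2\le Ct/n$. In particular, the event $\Omega=\{\eta_1\le1/2\}$ fails with probability at most $Ct/n$.

By summation by parts, each column of $\widehat V$ combines at most $2b$ class means, with coefficients bounded by $4/b^2$. Each class enters at most two columns. Hence,
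$$\Sigma_{SS}^{-1/2}(\widehat V-V)_S=n_0^{-1/2}GA,$$
where $G$ is a standard Gaussian matrix and $A$ is a fixed $K\times M$ matrix with $\|A\|^2\le64/b^3$. Gaussian concentration and a union bound give $E\eta_2^2\le C(sM+t)/(n_0b^3)$.

The matrix $D=\widehat B-B^*$ is supported on one of the sets $S$, and $\|\Sigma^{1/2}B^*\|_F\le QM^{1/2}$. Comparing the objective at $\widehat B$ and $B^*$ gives, on $\Omega$,
$$\tfrac14\|\Sigma^{1/2}D\|_F^2\le\operatorname{tr}\{D^\top(\widehat V-\widehat\Sigma B^*)\}\le\|\Sigma^{1/2}D\|_F\,(\eta_2+QM^{1/2}\eta_1).$$

Almost surely, each column $\widehat B_I$ is nonzero, because its active part has the form $\widehat\Sigma_{S'S'}^{-1}(\widehat V_I)_{S'}$. After whitening and a positive rescaling, $\widehat z_k$ has the form required in Lemma 4. Here, $\widehat u_k$ is the direction of $\Sigma^{1/2}\widehat B_I$, and $\zeta_k\sim N\{0,1/(2n_0)\}$ given folds 1–3.

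Because $\Sigma^{1/2}B_I^*=\sum_{i\in I}w_i\Delta_iu_i$, we have
$$\|\widehat u_k-u_k\|\le2Q\|\Sigma^{1/2}D_I\|+2\max_{i\in I}\|u_i-u_k\|,\qquad k\in I.$$
For good $k$, the last term is at most $C(b-1)/L$. Combining these bounds gives
$$E\Big(\frac{1_\Omega}K\sum_k\delta_k^2\Big)\le C\left\{\frac{K+t}n+\frac{sK}{nb^3}+\frac{(b-1)^2}{L^2}+\varepsilon^{1/2}\right\}.\tag{S.5}$$

Note that $b_*^2/L^2=sK/(nb_*^3)=\{sK/(nL^3)\}^{2/5}$. If $b_*\le1$, the two middle terms of (S.5) sum to $sK/n$. If $1<b_*\le K-1$, each is at most $b_*^2/L^2$. If $b_*>K-1$, they are at most $s/n$ and $b_*^2/L^2$, respectively. In every case, (S.5) is at most $C(\psi+\varepsilon^{1/2})$.

**Location.** If $K\le W$, the locator never fails. Otherwise, let $q(S)=\Pr\{|\lambda_S(X)-Y|>W\}$, given folds 1–3. Fix $S_0\supseteq\mathcal A$ of size $s$. The pair $(X_{S_0},Y)$ has the same posterior and the same $\Delta_k$ as $(X,Y)$, so its model belongs to $\mathcal M(K,\varepsilon)$.

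On $\Omega$, apply Lemma 5 to this model, conditionally on $\widehat\Sigma$, with $H=\Sigma_{S_0S_0}^{1/2}\widehat\Sigma_{S_0S_0}^{-1}\Sigma_{S_0S_0}^{1/2}$. The blocks have length at most $a$, so the bias condition holds. The variance condition holds because
$$4s/(n_0a^3)\le CsK/(nL^3)\le1.$$
Thus, $Eq(S_0)\le C(\varepsilon^c+t/n)$.

Let $\widehat q(S)$ be the failure frequency in fold 5, and let $\widehat S$ minimize it. Because $N\widehat q(S)$ is a sum of independent indicators with total mean $Nq(S)$,
$$E\exp[N\{q(S)/2-\widehat q(S)\}]\le1.$$
Jensen's inequality gives $E\max_S\{q(S)/2-\widehat q(S)\}\le t/N$. Hence, $Eq(\widehat S)\le2Eq(S_0)+2t/N$.

Lemma 4 now gives the upper bound. The last assertion of the theorem follows because $\varepsilon^c\le C\min(1/L^2,sK/n)\le C\psi$ in the stated range. ∎

### S6. Lower bound in Theorem 3

We first reduce each binary problem in (S.1) to a prediction problem, and then apply the reduction to three families.

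**Reduction.** Write $X=(X_1,X_{-1})$, fix $k<K$, and let $\xi=X_1-k-1/2$. Each family has the following two properties, for a function $T=T_k(X_{-1})$.

- The log odds $g=\Delta_kz_k(X)$ equals $\xi-T$ times a constant in $[1/2,2]$.
- Under $\Pr_k$, we have $\xi\mid X_{-1}\sim N(\nu,1)$, with $|\nu|\le1+|T|$.

Given a classifier $\widehat\phi$, define
$$\widehat T=\operatorname{Leb}\{\xi\in[-1,1]:\widehat\phi(\xi+k+1/2,X_{-1})\le k\}-1.$$
This is a function of $X_{-1}$ and the training data, with values in $[-1,1]$.

The excess $\mathcal E_k(\widehat\phi)-2\Phi(-\Delta_k/2)$ is the $\Pr_k$-integral of $|e^g-1|$ over the set where the events $\{\widehat\phi>k\}$ and $\{g>0\}$ disagree. If $|T|\le1$, the section of this set in $\xi\in[-1,1]$ has length at least $|\widehat T-T|$. On that section, the conditional density times $|e^g-1|$ is at least $c|\xi-T|$. If $|T|>1$, then $(\widehat T-T)^2\le4T^4$. Therefore,
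$$E\,\mathcal E_k(\widehat\phi)-2\Phi(-\Delta_k/2)\ge c\{E(\widehat T-T)^2-4ET^4\}.\tag{S.6}$$
By (S.1) and Lemma 1, $E\,R(\widehat\phi)-R$ is at least $K^{-1}$ times the sum of the left sides of (S.6), minus $\bar\varepsilon$.

We also use an elementary fact. Suppose that a uniform sign $\omega$ is observed through $U\sim N(\omega w,I)$, with $\|w\|\le1$. Then
$$\operatorname{var}(\omega\mid U)=\cosh^{-2}(w^\top U)\ge\cosh^{-2}(3)\quad\text{with probability at least }0.95.\tag{S.7}$$
Below, $c_*$ is a sufficiently small constant.

**Thresholds.** Take $\Sigma=I$ and $\mu_k=(k+\alpha\omega_k)e_1$, with $\alpha^2=c_*K/n$. Let $\omega_k=0$ for odd $k$, and let the other $\omega_k$ be independent uniform signs. These models have $\bar\varepsilon=0$ and $T=\alpha(\omega_k+\omega_{k+1})/2$. By (S.7), $E(\widehat T-T)^2\ge c\alpha^2$, while $T^4=\alpha^4/16$. This gives the lower bound $cK/n$.

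**A common direction.** Let $X_{-1}$ be standard normal and independent of $Y$. Put $X_1=Y+\vartheta^\top X_{-1}+Z_1$, where $Z_1$ is an independent standard normal variable and $\vartheta$ is $(s-1)$-sparse. Then $\Sigma^{-1}(\mu_{k+1}-\mu_k)=(1,-\vartheta)$, $\Delta_k=1$, $\bar\varepsilon=0$, and $T=\vartheta^\top X_{-1}$.

Let $\widehat\vartheta$ be the average over $k$ of $E(\widehat T_kX_{-1}\mid\text{data})$. This is an estimator, because the law of $X_{-1}$ is known. By Bessel's and Jensen's inequalities, the average of $E(\widehat T_k-T_k)^2$ is at least $E\|\widehat\vartheta-\vartheta\|^2$.

The Varshamov–Gilbert bound and its sparse version (Massart (2007, Lemmas 4.7 and 4.10)) give at least $\max(2,e^{ct})$ unit vectors that are $(s-1)$-sparse and $c$-separated. Multiply them by $\alpha$, where $\alpha^2=c_*\min(1,t/n)$. The Kullback–Leibler divergences between the resulting training distributions are at most $2n\alpha^2$. Fano's inequality, or the two-point bound if there are only two vectors (Tsybakov (2009, Theorems 2.2 and 2.5)), gives $\sup_\vartheta E\|\widehat\vartheta-\vartheta\|^2\ge c\alpha^2$. Because $ET^4=3\alpha^4$, we obtain the lower bound $c\min(1,t/n)$.

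**Curvature.** Fix an integer $2\le b\le K-1$, and put
$$M=\lfloor(K-1)/b\rfloor,\qquad\alpha^2=c_*\min\{L^{-2},\,b^{-2},\,sK/(nb^5)\}.$$
Let $\omega_1,\ldots,\omega_M$ be independent and uniform on $\{-1,1\}^{s-1}$. Take $\Sigma=I$ and $\mu_k=(k,f_k,0,\ldots,0)$, where
$$f_k=\alpha b^2\sin^2\{\pi(k-1)/b\}\,\frac{\omega_J}{\sqrt{s-1}}\qquad\text{for }(J-1)b\le k-1\le Jb,$$
and $f_k=0$ after the last block. For $k\le Mb$,
$$d_k:=\|f_{k+1}-f_k\|=\alpha b^2\sin(\pi/b)\,|\sin\{\pi(2k-1)/b\}|.$$
Hence, $d_k\le\pi\alpha b\le1/2$ and $\sum_kd_k^2\ge cK\alpha^2b^2$. The second differences of $f_k$ have norm at most $2\pi^2\alpha$, including at the ends of the blocks. By Lemma 3, $\bar\varepsilon\le e^{-c/\alpha^2}\le\varepsilon$, so these models belong to $\mathcal M_{s,p}(K,\varepsilon)$.

For a boundary $k$ in block $J$,
$$T=-(f_{k+1}-f_k)^\top\{X_{2:s}-(f_k+f_{k+1})/2\}.$$
Under $\Pr_k$, this is $N(d_k^2/2,d_k^2)$, so $ET^4\le Cd_k^4$. Moreover, $T$ equals $\pm d_k\omega_J^\top X_{2:s}/\sqrt{s-1}$ plus a constant that does not depend on the signs.

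Given the training data and $X_{-1}$, the signs $\omega_{Ji}$ are independent. Each is observed as in (S.7), with
$$\|w\|^2\le(nb/K+1)\,\alpha^2b^4/(s-1)\le1,$$
where the added one accounts for the test point. Because $|X_{i+1}|\ge1/2$ with probability at least $0.6$,
$$E(\widehat T-T)^2\ge\frac{d_k^2}{s-1}\sum_{i=1}^{s-1}E\{X_{i+1}^2\operatorname{var}(\omega_{Ji}\mid\text{data},X_{-1})\}\ge cd_k^2.$$
For small $c_*$, (S.6) shows that the excess error, averaged over the signs, is at least
$$c\alpha^2b^2-e^{-c/\alpha^2}\ge c\min\{1,\ b^2/L^2,\ sK/(nb^3)\}.$$

If $b_*\le1$, taking $b=2$ gives $c\min(1,sK/n)$. If $1<b_*\le K-1$, taking $b=\lceil b_*\rceil$ gives $c\min[1,\{sK/(nL^3)\}^{2/5}]$. If $b_*>K-1$, the second term of $\psi$ equals $sK/(nb_*^3)\le t/n$, which the previous family covers. The largest of the three lower bounds is therefore at least $c\min(1,\psi)$. ∎

## References

Anderson, J. A. (1984). Regression and ordered categorical variables. *Journal of the Royal Statistical Society, Series B* **46**, 1–30.

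Bing, X. and Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. *The Annals of Statistics* **51**, 1232–1257.

Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B* **81**, 675–705.

da Costa, J. F. P., Alonso, H. and Cardoso, J. S. (2008). The unimodal model for the classification of ordinal data. *Neural Networks* **21**, 78–91.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366. North-Holland, Amsterdam.

Frank, E. and Hall, M. (2001). A simple approach to ordinal classification. In *European Conference on Machine Learning*, 145–156.

Lu, F., Ferraro, F. and Raff, E. (2022). Continuously generalized ordinal regression for linear and deep models. In *SIAM International Conference on Data Mining*.

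Luo, R. and Qi, X. (2017). Asymptotic optimality of sparse linear discriminant analysis with arbitrary number of classes. *Scandinavian Journal of Statistics* **44**, 598–616.

Mai, Q., Yang, Y. and Zou, H. (2019). Multiclass sparse discriminant analysis. *Statistica Sinica* **29**, 97–111.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

McCullagh, P. (1980). Regression models for ordinal data. *Journal of the Royal Statistical Society, Series B* **42**, 109–127.

Shashua, A. and Levin, A. (2002). Ranking with large margin principle: Two approaches. *Advances in Neural Information Processing Systems* **15**, 961–968.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Tutz, G. and Gertheiss, J. (2016). Regularized regression for categorical data. *Statistical Modelling* **16**, 161–200.

Yamasaki, R. (2022). Unimodal likelihood models for ordinal data. *Transactions on Machine Learning Research*.

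Yamasaki, R. (2025). Approximately unimodal likelihood models for ordinal regression. arXiv:2510.00122.

Yamasaki, R. (2026). Unimodality-promoting regularized learning for ordinal regression. arXiv:2608.08359.

Zeng, J., Zhang, X. and Mai, Q. (2023). An efficient convex formulation for reduced-rank linear discriminant analysis in high dimensions. *Statistica Sinica* **33**, 1249–1270.
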